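\documentclass[prl,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newenvironment{stmt}[1]{\par\medskip\noindent\textbf{#1.}\ \itshape}{\par\medskip}
\newcommand{\pf}{\noindent\textit{Proof.}\ }
\newcommand{\done}{\hfill$\square$\par\medskip}

\begin{document}
\title{A short proof of the spectral equations for sparse regular graphs with loops}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove the equations of Metz, Neri and Boll\'e for the spectra of undirected and directed random Husimi graphs, in which each vertex lies on $k\ge2$ loops of length $\ell\ge3$. For fixed $k$ and $\ell$, the eigenvalue distribution converges in probability to the measure that these equations determine. The same argument gives the oriented Kesten-McKay law for random regular digraphs of fixed degree, first proved by He and Huang. It needs no finite fields, no arithmetic of determinants and no quantitative local law.
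\end{abstract}
\maketitle

The eigenvalues of a network govern diffusion and the stability of collective motion on it. For sparse undirected graphs their distribution is fixed by the typical neighborhood of a vertex \cite{BL}, the classical example being the \textit{Kesten-McKay law} \cite{KM}. For directed graphs this principle fails. Deleting one arc from a long directed cycle moves every eigenvalue from the unit circle to the origin.

Metz, Neri and Boll\'e \cite{MNB,BMN} used the cavity method to derive the spectra of regular \textit{Husimi graphs}, which are assembled from short loops. The undirected triangular case was known earlier \cite{Eck}. For long directed loops they found the \textit{oriented Kesten-McKay law}, which is also the Brown measure of a sum of free Haar unitaries \cite{HL}. Their directed calculation removes a regularizer after the size $N$ has been sent to infinity. To justify it one must control the small singular values of the shifted adjacency matrix \cite{BC}. This was done for regular digraphs of growing degree in \cite{grow}, and for sparse matrices with independent entries in \cite{SSS}.

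For regular digraphs of fixed degree the problem was solved by He and Huang \cite{HH}, whose proof is the only one we know and is the closest to ours. They show by expansion, and by the entropy method of Backhausz and Szegedy \cite{BS}, that approximate eigenvectors have few nearly equal entries. They combine this with a column transposition, singularity estimates over finite fields and an arithmetic determinant identity. This bounds the least singular value below by $e^{-o(N)}$ at Gaussian rational shifts. They finish with a separate bound on the second smallest singular value, a singular value law at polynomial scales, and a passage from rational shifts to the whole plane.

In this letter we keep the expansion and entropy arguments, together with the idea of comparing two matrices related by a transposition, and dispense with the other ingredients. The new step is to apply the entropy method to left and right approximate eigenvectors \emph{jointly}. We find that their values near a random vertex satisfy no polynomial relation. One switching of the graph then controls both the least singular value and the number of small ones. The argument covers graphs with and without short loops at once. To our knowledge, convergence for directed Husimi graphs had not been proved before.

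\paragraph{Random regular graphs built from loops}

Fix $k\ge2$ and $3\le\ell\le\infty$. Give each of $N$ vertices $k$ \textit{slots}, put $n=kN$, and write $[a]$ for the vertex of a slot $a$. For finite $\ell$ we assume that $\ell$ divides $n$, and take $\sigma$ uniformly among the permutations of the slots whose cycles all have length $\ell$. These cycles are the loops. For $\ell=\infty$ we take $\sigma$ uniformly among all permutations. The directed graph has an arc $[a]\to[\sigma a]$ for every slot $a$. With $e_a=e_{[a]}$ denoting coordinate vectors, its adjacency matrix is
\[
A=\sum_a e_a e_{\sigma a}^T,\qquad \|A\|\le k .
\]
The undirected graph has adjacency matrix $J=A+A^T$. Transposing $A$ amounts to inverting $\sigma$, and so preserves its law.

We write w.h.p.\ for ``with probability tending to one as $N\to\infty$''. Convergence in probability survives conditioning on any event whose probability is bounded below. By the usual Poisson limit for short cycles in configuration models \cite{Wor}, Theorems 1 and 2 therefore also hold if no loop may repeat a vertex and no two loops may share two vertices. For $\ell=\infty$, Theorem 2 likewise holds for the uniform simple $k$-regular digraph.

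The \textit{infinite graph} is the tree of $\ell$-loops with $k$ loops at each vertex. For $\ell=\infty$ it is the tree with all indegrees and outdegrees equal to $k$. When a ball of fixed radius is explored, each newly drawn slot belongs to a visited vertex with probability $O(1/N)$. Hence the normalized trace of any polynomial in $A,A^T$ converges in probability to its diagonal entry at the root of the infinite graph. By polynomial approximation this extends to the resolvents below, and gives limits for the eigenvalue distribution of $J$ and the singular value distribution of $A-\lambda$. We refer to these facts as \textit{local convergence}.

\paragraph{The undirected spectrum}

The first result needs only local convergence and the standard Schur complement argument \cite{BL}.

\begin{stmt}{Theorem 1}
Fix $k\ge2$ and $3\le\ell<\infty$. The eigenvalue distribution of $J$ converges weakly in probability to the measure $\rho$ given by
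\begin{equation}
\int\frac{\rho(d\lambda)}{z-\lambda}=\frac1{z-kG_s},\qquad {\rm Im}\,z<0 .
\label{und1}
\end{equation}
Here $G_s$ is the unique solution with ${\rm Im}\,G_s\ge0$ of
\begin{equation}
G_s=\frac{2\alpha_{\ell-2}+2}{\alpha_{\ell-1}},
\label{und2}
\end{equation}
where $\alpha_0=1$, $\alpha_1=z-(k-1)G_s$ and $\alpha_i=\alpha_1\alpha_{i-1}-\alpha_{i-2}$.
\end{stmt}

\pf Deleting the root of the infinite graph leaves $k$ identical \textit{branches}. Each is a path of $\ell-1$ vertices with $k-1$ further branches attached to every vertex. Let $G_s$ be the sum of the four entries of the branch resolvent indexed by the ends of the path. Then ${\rm Im}\,G_s\ge0$, and the Schur complement formula gives (\ref{und1}).

Eliminating the further branches leaves the tridiagonal matrix of size $\ell-1$ with $\alpha_1$ on the diagonal and $-1$ beside it. Its determinant is $\alpha_{\ell-1}$. By Cramer's rule, its inverse has $\alpha_{\ell-2}/\alpha_{\ell-1}$ in the two diagonal corners and $1/\alpha_{\ell-1}$ in the other two. This gives (\ref{und2}).

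Now let $g$ be any solution with ${\rm Im}\,g\ge0$. In the operator $z-J$ of a branch, delete all edges beyond generation $m$, and subtract $(k-1)g$ from the diagonal in generation $m$. The resulting operators converge strongly to $z-J$ as $m\to\infty$. Their imaginary parts are at most ${\rm Im}\,z$, so their inverses are uniformly bounded and also converge strongly. For every $m$, eliminating the generations in turn shows that the sum of the four entries is $g$. Thus $g=G_s$.\done

For $\ell=2$ one takes $J=A$, and the same proof gives $G_s=1/\alpha_1$. For $\ell=2,3,4$ the equations for $\alpha=\alpha_1$ are, respectively,
\[
(z-\alpha)\alpha=k-1,\qquad (z-\alpha)(\alpha-1)=2(k-1),\qquad (z-\alpha)(\alpha^2-2)=2(k-1)\alpha .
\]
At real $z=\lambda$ each has at most one root in the lower half-plane. If there is one, uniqueness and continuity select it. Away from finitely many points the density is then $\pi^{-1}{\rm Im}[(k-1)/(k\alpha-\lambda)]$, and it is zero where all roots are real. Solving by radicals gives the Kesten-McKay law and the triangular and square laws of \cite{Eck,MNB}.

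\paragraph{The directed spectrum}

For $\lambda\in\bbC$ and $\epsilon>0$ put $M=A-\lambda$ and, following \cite{Herm,MNB},
\[
\bH_\epsilon=\begin{pmatrix}\epsilon&iM\\ iM^\dagger&\epsilon\end{pmatrix},\qquad
\bS_\epsilon(\lambda)=\begin{pmatrix}\epsilon&-i\lambda\\ -i\bar\lambda&\epsilon\end{pmatrix},\qquad
\cJ=\begin{pmatrix}0&1\\0&0\end{pmatrix}.
\]
For finite $\ell$ and a $2\times2$ matrix $\Omega$, let $\mathbf T(\Omega)$ be the block tridiagonal matrix with $\ell-1$ diagonal blocks $\Omega$, with $i\cJ$ above them and $i\cJ^T$ below them. Let $\mathbb J^T=(\cJ\ 0\ \cdots\ 0\ \cJ^T)$ be a row of $\ell-1$ blocks. We write $\partial$ and $\partial^*$ for the derivatives in $\lambda$ and $\bar\lambda$.

\begin{stmt}{Theorem 2}
Fix $k\ge2$ and $3\le\ell\le\infty$. The eigenvalue distribution of $A$ converges weakly in probability to a probability measure $\rho_\ell$. For finite $\ell$, in the sense of distributions,
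\begin{equation}
\rho_\ell=\frac1{i\pi}\lim_{\epsilon\downarrow0}\partial^*\big[(\bS_\epsilon(\lambda)+k\bG_A)^{-1}\big]_{21},
\label{dir1}
\end{equation}
where $\bG_A$ is the unique solution with $\bG_A+\bG_A^\dagger\ge0$ of
\begin{equation}
\bG_A=\mathbb J^T\,\mathbf T\big(\bS_\epsilon(\lambda)+(k-1)\bG_A\big)^{-1}\,\mathbb J .
\label{dir2}
\end{equation}
The measure $\rho_\infty$ is the weak limit of $\rho_\ell$ as $\ell\to\infty$, and has density
\begin{equation}
\frac{k-1}{\pi}\Big(\frac{k}{k^2-|\lambda|^2}\Big)^2\,\mathbf 1_{\{|\lambda|^2<k\}} .
\label{okm}
\end{equation}
\end{stmt}

The difficulty lies in the following estimates, which are proved in the next two sections. Let $\cN(\epsilon)$ be the number of singular values of $M$ in $[0,\epsilon]$, and let $s_{\min}$ denote the least singular value. Constants may depend on $k,\ell,\lambda$, and $C$ may change from line to line.

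\begin{stmt}{Proposition 3}
Fix $k\ge2$, $3\le\ell\le\infty$ and $\lambda\notin\{0,k\}$.

(a) There is $\beta>0$ such that $\bbE\,\cN(\epsilon)\le N\epsilon^\beta+N^{2/3}$ whenever $N$ and $1/\epsilon$ exceed a constant.

(b) If $\lambda$ is transcendental, then $s_{\min}(M)\ge N^{-C}$ w.h.p.
\end{stmt}

\noindent\textit{Proof of Theorem 2.} We use Girko's lemma \cite[Lemma 4.3]{BC}, which for matrices of bounded norm reads as follows. Suppose that, for almost every $\lambda$, the distribution of the singular values $s_j$ of $A-\lambda$ converges weakly in probability to a nonrandom $\nu_\lambda$, and that $N^{-1}\sum_{s_j\le\epsilon}|\log s_j|\to0$ in probability as $N\to\infty$ and then $\epsilon\to0$. Then the eigenvalue distribution converges weakly in probability to a probability measure $\rho_\ell$, and $\int\log|\lambda-w|\,\rho_\ell(dw)=\int\log s\,\nu_\lambda(ds)$ almost everywhere.

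The first hypothesis is local convergence. For the second, almost every $\lambda$ is transcendental, and on the event in (b)
\[
\frac1N\sum_{s_j\le\epsilon}|\log s_j|=\frac{\cN(\epsilon)}N|\log\epsilon|+\int_{N^{-C}}^{\epsilon}\frac{\cN(t)}{N}\frac{dt}t .
\]
By (a), the right side has mean $O(\epsilon^\beta|\log\epsilon|)+o(1)$. This proves convergence.

To identify the limit, let $F_\epsilon(\lambda)=\int\log(s^2+\epsilon^2)\,\nu_\lambda(ds)$, and let $\bR$ be the $2\times2$ root block of $\bH_\epsilon^{-1}$ on the infinite graph. Differentiating $N^{-1}\log\det\bH_\epsilon$ and using local convergence gives
\begin{equation}
\bR_{11}=\bR_{22}=\tfrac12\,\partial_\epsilon F_\epsilon,\qquad \bR_{21}=-\overline{\bR_{12}}=i\,\partial F_\epsilon .
\label{R}
\end{equation}
As $\epsilon\downarrow0$, $F_\epsilon$ decreases to the locally integrable function $F_0$. Hence $\rho_\ell=\pi^{-1}\partial^*\partial F_0=(i\pi)^{-1}\lim\partial^*\bR_{21}$. For finite $\ell$, the two eliminations in the proof of Theorem 1 give $\bR=(\bS_\epsilon+k\bG_A)^{-1}$ and (\ref{dir2}). The uniqueness argument also carries over, since the truncated operators now have Hermitian part at least $\epsilon$.

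For $\ell=\infty$, eliminating the subtree behind an outgoing arc adds a number $g_+>0$ to the $11$ entry of $\bS_\epsilon$. An incoming arc adds $g_->0$ to the $22$ entry. The Schur complement formula gives
\[
(k-1)g_+g_-+\epsilon g_\pm+\frac{|\lambda|^2g_\pm}{\epsilon+kg_\pm}=1 .
\]
The sum of the last two terms on the left increases strictly with $g_\pm$, so $g_+=g_-=g$. It follows that $(k-1)g^2\to\max\{1-|\lambda|^2/k,0\}$ as $\epsilon\downarrow0$. Therefore
\[
\frac{\bR_{21}}{i}=\frac{\bar\lambda}{(\epsilon+kg)^2+|\lambda|^2}\longrightarrow
\begin{cases}(k-1)\bar\lambda/(k^2-|\lambda|^2),&|\lambda|^2<k,\\ 1/\lambda,&|\lambda|^2\ge k.\end{cases}
\]
The convergence is dominated by $1/|\lambda|$ and the limit is continuous. Applying $\pi^{-1}\partial^*$ gives (\ref{okm}).

It remains to let $\ell\to\infty$. For finite $\ell$, eliminate everything except one loop through the root, and diagonalize that loop. This gives
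\[
\bR=\frac k\ell\sum_{\omega^\ell=1}\big[\bS_\epsilon(\lambda-k\omega)+(k-1)\bR^{-1}\big]^{-1}.
\]
Both $\bS_\epsilon$ and, by (\ref{R}), $\bR$ are multiples of unitary matrices. Hence $k/\|\bR\|\ge\big||\lambda|-k\big|-(k-1)/\|\bR\|$, that is, $\|\bR\|\le(2k-1)/\big||\lambda|-k\big|$. So for $|\lambda|\ne k$, (\ref{R}) shows that $F_\epsilon\to F_0$ uniformly in $\ell$. For fixed $\epsilon>0$, $F_\epsilon$ tends to its value at $\ell=\infty$, because balls of any fixed radius eventually agree. Thus $F_0$ converges almost everywhere. Logarithmic potentials of probability measures on a fixed disc are bounded in $L^2_{\rm loc}$, so $F_0$ converges in $L^1_{\rm loc}$ and $\rho_\ell\to\rho_\infty$.\done

\paragraph{Structure of approximate eigenvectors}

From now on $\lambda\notin\{0,k\}$ is fixed. We show that suitably normalized approximate eigenvectors have polynomial tails (Lemma 4), obey an entropy inequality (Lemma 5), and therefore avoid algebraic hypersurfaces (Lemma 6).

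Draw five independent uniform slots $b_1,\dots,b_5$, independently of $\sigma$. Let $M_\circ$ be $M$ without the rows $[\sigma^{-1}b_i]$ and $[b_i]$. Let $\widetilde M_\circ$ be $M^T$ without the rows $[b_i]$ and $[\sigma b_i]$. Omitting these rows will let us treat columns of $M^{-1}$ as exact eigenvectors. For $v\in\bbC^N$ let $v_{(1)}\ge\dots\ge v_{(N)}$ be the moduli of its entries, and measure its size by the quantile
\[
q(v)=v_{(\lceil\delta N\rceil)} .
\]
Unmarked norms are Euclidean or operator norms. The first lemma adapts \cite[Lemmas 2.3 and 4.1]{HH} to graphs with loops.

\begin{stmt}{Lemma 4}
There are constants $0<\delta<1/480$ and $C_0$ such that w.h.p., for all $v\in\bbC^N$ and $1\le m\le\delta N$,
\begin{equation}
v_{(m)}\le(N/m)^{C_0}\big(q(v)+\|M_\circ v\|/\sqrt N\big).
\label{tail}
\end{equation}
The same holds with $\widetilde M_\circ$ in place of $M_\circ$.
\end{stmt}

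\pf By symmetry it suffices to treat $M_\circ$. Let $T$ be a set of $j\le k\delta N$ vertices. For finite $\ell$, repeatedly pick an unrevealed slot of $T$ and draw the other $\ell-1$ slots of its cycle. For $\ell=\infty$, draw $\sigma a$ for every slot $a$ of $T$. Let $h(T)$ count the draws that land in $T$. Let $h'(T)$ count the indices $i$ for which $[\sigma^{-1}b_i]$ or $[b_i]$ lies in $T$ or has an arc into $T$.

For small $\delta$, the sum $h+h'$ counts successes in at most $Cj$ trials, each of conditional probability at most $Cj/N$. With $\theta=1/(12k)$, the probability that it exceeds $(1+\theta)|T|$ for some nonempty $T$ is at most
\[
\sum_{1\le j\le k\delta N}\binom Nj2^{Cj}(Cj/N)^{(1+\theta)j}\le\sum_{1\le j\le k\delta N}\big[C'(j/N)^\theta\big]^j=o(1),
\]
again for small $\delta$. Assume that there is no such $T$.

Let $S$ be a set of $m\le\delta N$ vertices, and let $d(x)$ count the arcs from $x$ into $S$. Call $x$ \textit{isolating} if $x\in S$ and $d(x)=0$, or if $x\notin S$ and $d(x)=1$. Row $x$ of $M$ then has exactly one nonzero entry in the columns $S$, equal to $-\lambda$ or $1$. Let $p$ be the number of isolating vertices. Put $T=S\cup\{x:d(x)\ge2\}$, so that $|T|\le km$.

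A loop with $t$ arcs from $T$ into $S$, where $0<t<\ell$, has at least $t+1$ slots in $T$. It therefore contributes at least $t$ to $h(T)$. If $t=\ell$, the loop lies in $S$ and contributes $\ell-1\ge2t/3$. For $\ell=\infty$ each such arc contributes one. Thus in all cases
\begin{align*}
h(T)-|T|&\ge\sum_{x\in S}\big(\tfrac23d(x)-1\big)+\sum_{x\in T\setminus S}\big(d(x)-1\big)\\
&\ge\tfrac12\sum_xd(x)-\tfrac56m-\tfrac12p\ \ge\ \tfrac16m-\tfrac12p .
\end{align*}
The second inequality holds vertex by vertex, and the third uses $\sum_xd(x)=km$. Since $h(T)+h'(T)-|T|\le m/12$, we get $p-2h'(T)\ge m/6$. At most $2h'(T)$ isolating rows were omitted, so $M_\circ$ retains at least $m/6$ of them.

Now let $S$ index the $m$ largest entries of $v$. The next $\lfloor m/(12k+12)\rfloor$ entries occur in at most $m/12$ rows. Among the other isolating rows of $M_\circ$, some row $x$ has $|(Mv)_x|\le\|M_\circ v\|\sqrt{12/m}$. That row gives
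\[
v_{(m)}\le C\big(v_{(m')}+\|M_\circ v\|/\sqrt m\big),\qquad m'=m+1+\lfloor m/(12k+12)\rfloor .
\]
After $O(\log(N/m))$ iterations the index exceeds $\delta N$, and (\ref{tail}) follows.\done

Given two functions $u,v$ on the vertices, choose a uniform vertex $x$ and a uniform ordering $a_1,\dots,a_k$ of its slots. Put
\[
U_0=u(x),\qquad V_0=v(x),\qquad U_i=u([\sigma^{-1}a_i]),\qquad V_i=v([\sigma a_i]).
\]
We call $\cS=(U_i,V_i)_{0\le i\le k}$ the \textit{star}. The pairs $E=(U_1,V_0)$ and $E'=(U_0,V_1)$ label the arcs entering and leaving the slot $a_1$, and they have the same law. Let $W=(E,E')$. With $H$ denoting entropy and $I$ mutual information, set
\[
\gamma=I(E;E'),\qquad \kappa=\min\big\{H(U_0,V_0),\ H(E)-\tfrac23\gamma\big\}.
\]
The following is a two-sided version, allowing loops, of the inequalities in \cite{BS} and \cite[Lemma 4.2]{HH}.

\begin{stmt}{Lemma 5}
W.h.p., all functions $u,v$ with values in $\{1,\dots,\lfloor\log N\rfloor\}$ satisfy
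\begin{equation}
H(\cS)\ge k\big(H(W)-\kappa\big)-N^{-1/2}.
\label{ent}
\end{equation}
\end{stmt}

\pf We omit factors $\exp((\log N)^{O(1)})$ throughout. Before drawing $\sigma$, prescribe the $2k+2$ star values at every vertex, with its slots in a fixed order. The number of possible empirical laws is one of the omitted factors, and only laws for which $E$ and $E'$ are equidistributed can occur. Each law comes from at most $e^{NH(\cS)}$ prescriptions, since randomizing the order of the slots only increases entropy. By a union bound, it suffices to show that $\sigma$ agrees with a given prescription with probability at most $e^{-n(H(W)-\kappa)}$.

A prescription gives each slot $a$ a letter $W(a)=(E(a),E'(a))$. Agreement requires $E'(a)=E(\sigma a)$ for all $a$. For $\ell=\infty$ the probability of this is an inverse multinomial coefficient, $e^{-nH(E)}$. This suffices because $H(W)-H(E)=H(E'|E)\le\kappa$. Indeed, $H(E'|E)$ equals $H(E)-\gamma$, and it is at most $H(U_0|V_0)+H(V_1)=H(U_0,V_0)$.

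For finite $\ell$, generate $\sigma$ by placing the slots in uniform order on $n/\ell$ fixed cycles. The resulting word is uniform among the $e^{nH(W)}$ words with the given letter frequencies. Consider a uniform choice among those words that satisfy the agreement condition, if there are any. By symmetry under rotating and permuting the cycles, each of its letters has the law of $W$.

The word on one cycle is determined by its $\ell$ pairs $(U_0,V_0)$, and also by its $\ell$ successive arc labels. Its entropy is therefore at most
\[
\min\big\{\ell H(U_0,V_0),\ \ell H(E)-(\ell-1)\gamma\big\}\le\ell\kappa .
\]
So at most $e^{n\kappa}$ words satisfy the condition.\done

Call $(\sigma,b_1,\dots,b_5)$ \textit{good} if the conclusions of Lemmas 4 and 5 hold. To a slot $a$ attach the $N\times2$ matrices
\[
X_a=(e_{\sigma^{-1}a},\ e_a),\qquad Y_a=(e_a,\ e_{\sigma a}).
\]

\begin{stmt}{Lemma 6}
Fix $r$, and take any deterministic sequence of good configurations with $N\to\infty$. Let $\Phi,\Psi\in\bbC^{N\times r}$ satisfy
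\begin{equation}
\|M_\circ\Phi\|+\|\widetilde M_\circ\Psi\|=o(\sqrt N),\qquad q(\Phi c),\,q(\Psi c)\ge\|c\|\quad\text{for all }c\in\bbC^r .
\label{hyp}
\end{equation}
Let $Z_N\subset\bbC^{4r}$ be zero sets of nonzero polynomials of bounded degree, and let $t_N\to0$. Then the point $(Y_a^T\Phi,X_a^T\Psi)$ lies within distance $t_N$ of $Z_N$ for only $o(N)$ slots $a$.
\end{stmt}

Since the sequences are arbitrary, the conclusion is uniform in the configuration and the polynomial. In particular, we may apply it conditionally on $(\sigma,b_1,\dots,b_5)$.

\medskip\pf \textit{Step 1: passing to a limit.} We first choose an Auerbach basis. Among the $r\times r$ matrices whose columns $c$ satisfy $q(\Phi c)\le1$, let $\Theta$ maximize $|\det\Theta|$. Then $\|\Theta\|\le\sqrt r$. Replacing a column of $\Theta$ by $\Theta c/q(\Phi\Theta c)$ cannot increase $|\det\Theta|$, so $q(\Phi\Theta c)\ge\|c\|_\infty$.

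Replace $\Phi$ by $\Phi\Theta$, treat $\Psi$ likewise, and transform $Z_N$ accordingly. Distances grow by at most a constant factor. All columns now have $q\le1$, so by (\ref{tail}) a uniformly chosen row has norm above $t$ with probability $O(t^{-1/C_0})$.

Take the rows of $\Psi$ and $\Phi$ as the functions $u$ and $v$. It suffices to treat subsequences along which the star converges in law, and we keep the same letters for the limit. All the $V_i$ have one law $\mu$, and
\begin{equation}
\lambda V_0=V_1+\dots+V_k,\qquad \lambda U_0=U_1+\dots+U_k .
\label{eig}
\end{equation}
Moreover $\bbP(|V_0c|\ge\|c\|_\infty)\ge\delta$, so no nonzero linear form vanishes $\mu$-almost everywhere. The same holds for $U_0$.

Inequality (\ref{ent}) holds with no error term when the limiting $U_i$ and $V_i$ are replaced by their cells in two finite partitions with null boundaries. By approximation it holds for all Borel partitions of finite entropy. These include the dyadic grids, by the tail bound. Below, entropies always refer to cells. We use the standard fact that the relative entropy of two measures is the increasing limit of its values on dyadic grids, and that it is finite only under absolute continuity \cite{Gray}.

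\textit{Step 2: absolute continuity.} Take a dyadic grid, and let $O(1)$ be uniform in its mesh. In either equation of (\ref{eig}), the cells of any $k$ variables leave $O(1)$ choices for the remaining cell. Revealing $(U_0,V_0)$ and then $k-1$ further pairs gives
\[
H(\cS)\le(k-1)H(W)-(k-2)H(U_0,V_0)+O(1).
\]
Since $H(U_0,V_0)\ge\kappa$, (\ref{ent}) yields $H(W)\le2\kappa+O(1)\le2H(E)-\frac43\gamma+O(1)$. But $H(W)=2H(E)-\gamma$, so $\gamma=O(1)$.

Next let $\eta=I(U_0;V_1)=I(U_1;V_0)$. Reveal $U_0$, then $V_1,\dots,V_k$, then $V_0$, and then $U_1,\dots,U_k$. This gives
\[
H(\cS)\le kH(U_0)+kH(V_0)-(2k-1)\eta+O(1)=kH(E)-(k-1)\eta+O(1).
\]
On the other hand, (\ref{ent}) implies
\begin{equation}
H(\cS)\ge kH(E)-k\gamma/3 .
\label{weak}
\end{equation}
So $\eta=O(1)$ as well. The relative entropy of the law of $W$ with respect to the product of its four marginals is $2\eta+\gamma$. Hence \emph{the law of $W$ is absolutely continuous with respect to that product}.

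We also need a one-sided consequence. Use the trivial partition for the $U_i$ and any partition of finite entropy for the $V_i$. Then $\gamma=I(V_0;V_1)$, and $\Delta=kH(V_0)-H(V_0,\dots,V_{k-1})$ is at least $(k-1)\gamma$. By (\ref{weak}),
\begin{equation}
H(V_k\,|\,V_0,\dots,V_{k-1})\ge\Delta-k\gamma/3\ge\Delta/3 .
\label{one}
\end{equation}
On dyadic grids the left side is $O(1)$. So the law of $(V_0,\dots,V_{k-1})$ is absolutely continuous with respect to $\mu^{\otimes k}$.

\textit{Step 3: affine hyperplanes are $\mu$-null.} This step is the argument of \cite[Lemmas 2.1 and 4.3]{HH}. Let $\xi_i=V_ic$ with $c\ne0$, and let $\mathcal A$ be the countable set of atoms of their common law. The event that $\xi_0\notin\mathcal A$ and $\lambda\xi_0-\xi_1-\dots-\xi_{k-1}\in\mathcal A$ is null under $\mu^{\otimes k}$, and hence null. So $\xi_k\in\mathcal A$ implies $\xi_0\in\mathcal A$ almost surely. These two events have equal probability, so by symmetry all the events $\{\xi_i\in\mathcal A\}$ coincide almost surely.

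Apply (\ref{one}) to the partition into $\mathcal A$ and its complement. The left side vanishes, so $\{\xi_0\in\mathcal A\}$ and $\{\xi_1\in\mathcal A\}$ are also independent. Their probability is therefore $0$ or $1$.

Suppose it is $1$, and partition the values of $\xi_i$ by dyadic grids. Given the other cells, the cell of $\xi_k$ has $O(1)$ possible values. Replacing each given cell by its heaviest atom predicts it with probability tending to one as the mesh shrinks. By Fano's inequality the left side of (\ref{one}) tends to zero. Thus $\xi_0,\dots,\xi_{k-1}$ are independent.

Put $\zeta=\xi_1+\dots+\xi_{k-1}$, and let $\mathcal F$ be the finite set of heaviest atoms. For $f\in\mathcal F$, the mass of $f$ is the average over $\zeta$ of the mass of $(f+\zeta)/\lambda$. This forces $\mathcal F+\zeta=\lambda\mathcal F$ almost surely. Summing the elements of both sets shows that $\zeta$ is constant, and hence so is $\xi_1$. By (\ref{eig}) and $\lambda\ne k$, we get $\xi_1=0$, contrary to Step 1. So $\mathcal A$ is empty.

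\textit{Step 4: algebraic hypersurfaces are $\mu$-null.} Otherwise, take a proper irreducible variety $Z\subset\bbC^r$ of least dimension with $\mu(Z)>0$. Then $V_k\in Z$ with positive probability. By (\ref{eig}), absolute continuity and Fubini's theorem, there is a vector $w$ such that $Z_y=(Z+w+y)/\lambda$ has positive measure for a set of $y$ of positive measure.

Distinct varieties $Z_y$ meet in lower dimension, and hence in null sets. So only countably many of them have positive measure. It follows that some coset of $\{y:Z+y=Z\}$ has positive measure. This stabilizer is a proper Zariski closed subgroup of $\bbC^r$, so it is a proper linear subspace. This contradicts Step 3.

The same reasoning applies to the law of $U_0$. By Fubini's theorem and Step 2, $Q(W)\ne0$ almost surely for every nonzero polynomial $Q$. Finally, normalize the polynomials defining $Z_N$ so that, along a subsequence, their coefficients converge to those of some $Q\ne0$. Their values at $(Y_a^T\Phi,X_a^T\Psi)$, for uniform $a$, converge in law to $Q(W)$ once the coordinates are suitably ordered. These points are tight, and the polynomials are uniformly Lipschitz on bounded sets. The lemma follows.\done

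\paragraph{Switchings and small singular values}

Let $a,b$ be independent uniform slots and let $\tau$ be their transposition. Replacing $\sigma$ by $\sigma'=\tau\sigma\tau$ is an involution that preserves the law of $(\sigma,a,b)$. We discard the event that $a=b$ or that $\{\sigma a,\sigma b\}$ meets $\{a,b\}$. This event is invariant and has probability $O(1/N)$. Four arcs change, and
\begin{equation}
M'=M-XY^T,\qquad X=X_a-X_b,\quad Y=Y_a-Y_b .
\label{switch}
\end{equation}
The corresponding matrices for $\sigma'$ are $X'=-X\Lambda$ and $Y'=Y\Lambda$, where $\Lambda={\rm diag}(1,-1)$.

\medskip\noindent\textit{Proof of Proposition 3(a).} We show that an excess of small singular values would make nearly every switching increase $\det\bH_\epsilon=\det(M^\dagger M+\epsilon^2)$. This is impossible, because by symmetry an increase has probability at most $1/2$. Put
\[
P_X=\epsilon X^T(MM^\dagger+\epsilon^2)^{-1}X,\qquad P_Y=\epsilon Y^T(M^\dagger M+\epsilon^2)^{-1}Y,
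\]
and $B=1-X^TM(M^\dagger M+\epsilon^2)^{-1}Y$. The matrix determinant lemma and a Schur complement give
\begin{equation}
\frac{\det\bH_\epsilon'}{\det\bH_\epsilon}=\det\begin{pmatrix}P_X&iB\\ iB^\dagger&P_Y\end{pmatrix}\ge\det P_X\,\det P_Y .
\label{ratio}
\end{equation}

Take $\beta=1/(8C_0+8)$, and suppose that (a) fails along a sequence with $N\to\infty$ and $\epsilon\to0$. A transposition in the uniform permutation generating the graph changes at most four arcs, and so changes $\cN(\epsilon)$ by at most four. The exposure martingale therefore gives ${\rm Var}\,\cN(\epsilon)=O(N)$. Hence w.h.p.\ the configuration is good and $j=\cN(\epsilon)\ge N\epsilon^\beta+\sqrt N$. Fix such a configuration.

Let $\Pi$ project onto the right singular vectors of these $j$ singular values. Let $\Xi=\Pi\Gamma$, where $\Gamma$ is an $N\times2$ standard complex Gaussian matrix, and write $\Xi_x$ for the rows of $\Xi$. Then $\Xi^\dagger\Xi/j\to1$ in probability, and
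\[
\bbE\sum_x\|\Xi_x\|^4=6\sum_x\Pi_{xx}^2\le6j,\qquad \bbE\,|\det(Y^T\Xi)|^2=2\det(Y^T\Pi Y).
\]
By Markov's inequality we can fix $\Gamma$ so that $j/2\le\Xi^\dagger\Xi\le2j$, $\sum_x\|\Xi_x\|^4\le30j$, and
\begin{equation}
\det(Y^T\Pi Y)\ge\epsilon^{1/2}|\det(Y^T\Xi)|^2
\label{markov}
\end{equation}
for all but $o(N^2)$ pairs $(a,b)$.

Let $v=\Xi c$ with $\|c\|=1$, and let $m=\lfloor\delta j\rfloor$. By the Cauchy-Schwarz inequality, the $m$ largest entries contribute at most $\sqrt{30jm}\le j/4$ to $\|v\|^2$. So $v_{(m)}^2\ge j/(4N)$. Also $\|Mv\|\le\epsilon\sqrt{2N}$. Since $j/N\ge\epsilon^\beta$, (\ref{tail}) eventually gives
\[
q(v)\ge(m/N)^{C_0}\sqrt{j/(4N)}-\sqrt2\,\epsilon\ge\epsilon^{1/8}.
\]
Thus (\ref{hyp}) holds for $\Phi=\epsilon^{-1/8}\Xi$ and the matrix $\Psi$ constructed in the same way from $M^T$.

For each $b$, apply Lemma 6 to the hypersurface on which $Y_a^T\Phi-Y_b^T\Phi$ is singular. It gives $s_{\min}(Y^T\Phi)\ge\epsilon^{1/8}$, and hence $|\det(Y^T\Xi)|^2\ge\epsilon$, for all but $o(N^2)$ pairs. Since $P_Y\ge Y^T\Pi Y/(2\epsilon)$, (\ref{markov}) yields $\det P_Y\ge\epsilon^{-1/2}/4>1$ for all but $o(N^2)$ pairs. Using $\Psi$ and the fact that $X$ is real, we get the same bound for $\det P_X$. So the ratio (\ref{ratio}) exceeds one w.h.p., a contradiction.\done

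\noindent\textit{Proof of Proposition 3(b).} Since $\lambda$ is transcendental, $G=M^{-1}$ exists for every $\sigma$. Consider the $2\times2$ matrix
\[
K(a,b)=1-Y^TGX .
\]
By (\ref{switch}) and the resolvent identity, $K^{-1}=1+Y^TG'X=\Lambda K'\Lambda$. Hence $\|K\|$ and $\|K^{-1}\|$ have the same law. We first bound $K^{-1}$, and then use the resulting bound on $K$ to bound $G$.

To remove the uncontrolled term $Y_a^TGX_a$ we use several independent copies of $b$, in the spirit of decoupling \cite{CTV}. For $i=1,\dots,5$ write $K(a,b_i)=D+B_i$, where
\[
D=1-Y_a^TGX_a,\qquad B_i=Y_a^TGX_{b_i}+Y_{b_i}^TGX_a-Y_{b_i}^TGX_{b_i}.
\]
Consider the tuples $(B_1,\dots,B_5)\in\bbC^{20}$ for which \emph{some} matrix $D$ makes all five sums singular. They form the image of a variety of dimension $4+5\cdot3=19$. So they lie in a fixed algebraic hypersurface $Z$.

Put $C_1=C_0+1$ and
\[
\Phi=N^{C_1}G\,(X_{b_1},\dots,X_{b_5}),\qquad \Psi=N^{C_1}G^T(Y_{b_1},\dots,Y_{b_5}).
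\]
Then $M_\circ\Phi=0$ and $\widetilde M_\circ\Psi=0$. W.h.p.\ the ten columns of $(X_{b_1},\dots,X_{b_5})$ are distinct coordinate vectors, so (\ref{tail}) with $m=1$ gives
\[
q(\Phi c)\ge N^{-C_0}\|\Phi c\|_\infty\ge\frac{N^{-C_0}\|M\Phi c\|_\infty}{k+|\lambda|}=\frac{N\|c\|_\infty}{k+|\lambda|}\ge\|c\| .
\]
The same holds for $\Psi$, so Lemma 6 applies with $r=10$.

Given $(\sigma,b_1,\dots,b_5)$, the tuple $(B_i)$ equals $N^{-C_1}Y_a^T\Phi$ plus an affine function of $X_a^T\Psi$. This affine map $\bbC^{40}\to\bbC^{20}$ is onto, so the preimage $Z_N$ of $Z$ is a hypersurface of bounded degree. If all five matrices $K(a,b_i)$ have $s_{\min}\le N^{-C_1-1}$, then a change of size $O(1/N)$ in $Y_a^T\Phi$ puts the point $(Y_a^T\Phi,X_a^T\Psi)$ on $Z_N$. By Lemma 6 this has probability $o(1)$.

The five events are independent and equally likely given $(\sigma,a)$. Jensen's inequality therefore gives $\bbP(s_{\min}(K)\le N^{-C_1-1})^5=o(1)$. Thus $\|K^{-1}\|\le N^{C_1+1}$ w.h.p., and so also $\|K\|\le N^{C_1+1}$ w.h.p.

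Now let $v=G(e_{b_1}-e_{b_2})$ and $u=G^T(e_{b_1}-e_{b_2})$. W.h.p.\ both are nonzero, and then $q(v),q(u)>0$ by (\ref{tail}). The $12$ entry of $K(a,b_1)-K(a,b_2)$ is $v([a])+u([a])$ plus a term that does not depend on $a$. Apply Lemma 6 with $r=1$, $\Phi=v/q(v)$ and $\Psi=u/q(u)$. It shows that w.h.p.\ this entry has modulus at least $q(v)/N$. Hence $q(v)\le2N^{C_1+2}$, and (\ref{tail}) gives $\|v\|_\infty\le N^C$ w.h.p.

It follows that w.h.p.\ there is a vertex $y_0$ with $\|G(e_y-e_{y_0})\|_\infty\le N^C$ for all but $o(N)$ vertices $y$. Choose such a $y$ whose in-neighbors also have this property. Then, entrywise,
\[
e_y=GMe_y=(k-\lambda)Ge_{y_0}+O(N^C).
\]
So all but $o(N)$ columns of $G$ have entries $O(N^C)$. Every row $w=G^Te_x$ therefore satisfies $q(w)=O(N^C)$, as well as $\|M^Tw\|=1$. Lemma 4 for $\widetilde M_\circ$ now bounds every entry of $G$, and hence $\|G\|$, by a power of $N$.\done

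\paragraph{Conclusions}

For every fixed $k\ge2$ and $\ell\ge3$, the cavity equations of \cite{MNB} give the limiting eigenvalue distribution of undirected and directed random Husimi graphs. The case $\ell=\infty$ recovers the theorem of He and Huang \cite{HH}. Both singular value estimates follow from Lemma 6 and the reversibility of one switching. Because Lemma 6 uses compactness, the proof gives no rate of convergence. We have not addressed the remarks of \cite{MNB} on the limit $k\to\infty$, or on the spectral gap and eigenratio, which concern individual extreme eigenvalues.

\end{document}
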